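\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\title{Polynomial-time learning of spectrally independent\\ distributions in earthmover distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral independence is a standard sufficient condition for sampling efficiently from a given
distribution on $\{\pm1\}^d$. It has remained unclear whether it also makes an unknown distribution
learnable, since existing guarantees require a model of bounded complexity as well. This paper
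removes that requirement. We show that a spectrally independent distribution can be learned, up to
changing an $\varepsilon$ fraction of the bits, with $d^{\mathrm{poly}(1/\varepsilon)}$ samples and
operations. The result holds if the conditional marginals are bounded away from zero, or if spectral
independence persists under all external fields. It covers all determinantal point processes, all
strongly Rayleigh measures, random bases of arbitrary matroids, and high-temperature Ising models
with any number of hidden spins. For the class defined by external fields, we prove that an exponent
polynomial in $1/\varepsilon$ is necessary. The learner is a chain of least-squares regressions whose
length does not depend on $d$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A distribution on the hypercube is spectrally independent if its correlation matrix has bounded
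operator norm, and keeps this property after any set of coordinates is fixed \citep{ALO20}. This
condition underlies many rapid mixing results for spin systems and combinatorial distributions
\citep{CLV20,CLV21,CE22}. It refers to no interaction graph and no formula for the density. One may
therefore hope that it also governs the inverse task, in which the distribution is unknown and a
sampler must be built from data.

Existing answers to the inverse task rely on a model. Fully observed Markov random fields of bounded
order and width can be learned efficiently \citep{Bre15,KM17}, and so can certain ferromagnetic
models with hidden variables \citep{BKM19}. For determinantal point processes, the guarantees of
\citet{UBMR17} depend on the cycle structure and the smallest nonzero entry of the kernel. Mixing
properties make pseudolikelihood estimation statistically efficient \citep{KHR23,AJKPV24}, provided
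that the conditional probabilities lie in a known class of bounded complexity. Recently,
\citet{RV26} identified a computational phase transition for learning to sample from Ising models.
Closest to our setting, \citet{CGMV26} developed low-degree methods under correlated distributions.
Their goal is to learn a function of the data, whereas ours is to learn its distribution.

Without a model, learning in total variation is impossible. Every distribution whose probabilities
lie between $\frac12 2^{-d}$ and $\frac32 2^{-d}$ is spectrally independent, and this family already
requires $\Omega(2^d)$ samples. We therefore use the earthmover distance, which is the expected
fraction of bits that must be changed to turn one distribution into another. Accuracy $\varepsilon$
in this metric determines, to within $\varepsilon$, the mean of every statistic that changes by at
most $1/d$ when one bit is flipped. The metric has been used to estimate stationary processes
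\citep{OW90} and Gibbs states with known interaction terms \citep{RS24}. It remains demanding: the
empirical measure needs exponentially many samples even for the uniform distribution (see
\citet{AGLMZ17} for the Gaussian analogue). The question addressed in this paper is whether spectral
independence, with no model, permits learning in earthmover distance in polynomial time.

\paragraph{An overview of our contributions.}
We answer this question affirmatively in two settings. In the first, the distribution is spectrally
independent and its conditional marginals are bounded away from zero. In the second, the marginals
are unrestricted and the covariance is bounded under all external fields. In both settings,
\begin{align}
 d^{\,\mathrm{poly}(1/\varepsilon)}
\end{align}
samples and operations suffice to reach earthmover distance $\varepsilon$, when the parameters of
the class are held fixed. To our knowledge, even a polynomial sample bound was not available for
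either class. We also prove that $d^{\Omega(\varepsilon^{-1/5})}$ samples are necessary in the second
setting, and $d^{\Omega(\log(1/\varepsilon))}$ in the first. The upper bounds rest on two
ingredients. One is a deterministic flow in the solid cube that reveals coordinates one at a time,
and whose sensitivity is controlled by spectral independence. The other is an error bound for chains
of regressions performed at random times.

\paragraph{Notation.}
We write $d_H$ for the Hamming distance and define the earthmover distance by
\begin{align}
 \W(\mu,\nu):=\min\Big\{\tfrac1d\,\E\, d_H(X,X'):\ X\sim\mu,\ X'\sim\nu\Big\},
\end{align}
where the minimum is over all couplings. The Euclidean norm is $|\cdot|$, and $\clip$ is the
coordinatewise projection onto $[-1,1]$. We set $\mathrm{sign}(0)=1$ and assume $d\ge2$ throughout.
The letters $c,C,c_1,C_0,\ldots$ and the symbols $O(\cdot)$, $\Omega(\cdot)$ refer to positive
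universal constants. Operation counts assign unit cost to real arithmetic, to evaluating elementary
functions, and to drawing a uniform random number.

\section{Preliminaries}

This section describes a path from noise to data, and then the learner that is built on it.

\subsection{Pinnings and uniform noise}

\paragraph{Pinnings.}
Let $\mu$ be a distribution on $\{\pm1\}^d$. A \emph{pinning} $\sigma$ assigns signs to a subset of
the sites $\{1,\ldots,d\}$, and the other sites are \emph{free}. We view $\sigma$ as a set of pairs
$(i,a)$, so that $|\sigma|$ and $\rho\subseteq\sigma$ have their usual meaning. Let $\mu^\sigma$ be
$\mu$ conditioned on agreeing with $\sigma$, and let $m(\sigma)$ and $\Sigma(\sigma)$ be its mean and
covariance. A point $z\in[-1,1]^d$ defines the pinning $\sigma(z):=\{(i,z_i):|z_i|=1\}$. For
$u\in[-1,1]^d$, we write $\sigma\vee u$ for the point that equals $\sigma$ at the pinned sites and
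$u$ at the free sites.

\paragraph{The interpolation.}
Let $X\sim\mu$ and $U\sim\mathsf{Unif}([-1,1]^d)$ be independent, and set
\begin{align}\label{eq:Z}
 Z_t:=\clip\big(e^t(U+X)-X\big),\qquad t\ge0.
\end{align}
This path starts at $Z_0=U$. Its $i$-th coordinate moves with velocity $Z_{t,i}+X_i$ until it reaches
$X_i$, and then stops. Note that $X_i(U_i+X_i)$ is uniform on $[0,2]$. Hence, given $X$, the
coordinates of $Z_t$ are independent, and each equals $X_i$ with probability $1-e^{-t}$ and is
otherwise uniform on $(-1,1)$. In particular,
\begin{align}\label{eq:posterior}
 \mathsf{Law}(X\mid Z_t)=\mu^{\sigma(Z_t)}.
\end{align}
At each fixed time, $Z_t$ thus carries the same information as a randomly masked copy of $X$, as in
masked diffusion \citep{AJHTB21} and coordinate-by-coordinate localization \citep{CE22}. Unlike a
masked copy, it moves continuously in $t$.

\subsection{Learning by iterated regression}\label{sec:alg}

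A natural first attempt is to estimate the conditional means $m(\sigma)$ and then sample one site at
a time. However, the estimates are accurate only on true data, and the sampler evaluates them on its
own output. The usual analysis gives $\mathsf{KL}(\mu\|\widehat\mu)\le\varepsilon d$. This does not
control $\W$, since it also holds for
$\widehat\mu=e^{-\varepsilon d}\mu+(1-e^{-\varepsilon d})\nu$ with $\nu$ arbitrary.

Consistency training \citep{SDCS23} avoids feeding a model its own output. In the iterative form
studied by \citet{LHW24}, the model at one noise level is regressed on the model at the neighboring
level, with the same data point and the same noise in both. \citet{LHW24} bound the error by
comparing the iterates with the probability flow. For Gaussian noise, Lipschitz flow maps and $T$
rounds, their Wasserstein bound is of order $d^{5/2}/T$, up to logarithms, plus the sum of the
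regression errors, which are assumed to be small. We use this recursion and this type of comparison.
In our setting each regression incurs an error per coordinate that does not vanish with $d$, so the
number of rounds has to be independent of $d$.

\paragraph{This paper: regression at Poisson times.}
Let $\F_k$ be the linear span of the following functions on $[-1,1]^d$:
\begin{align}\label{eq:features}
 z\ \mapsto\ \ind\{|\sigma(z)|=n\}\,\ind\{\rho\subseteq\sigma(z)\}
 \prod_{i:\,\alpha_i\ne0}\ind\{|z_i|<1\}\cos\frac{\pi\alpha_i(z_i+1)}2 .
\end{align}
Here $0\le n\le d$, $\rho$ is a pinning with $|\rho|\le k$, and $\alpha\in\mathbb Z_{\ge0}^d$
satisfies $\sum_i\alpha_i\le k$. There are at most $D:=(3d)^{2k+1}$ such functions. Given independent
samples $X^{(1)},\ldots,X^{(N)}$ from $\mu$ and parameters $(\tau,\lambda,k)$, the learner proceeds
as follows.
\begin{enumerate}
\item Draw independent uniform vectors $U^{(\ell)}$ and define $Z_t^{(\ell)}$ by \eqref{eq:Z}.
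Initialize the labels as $y^{(\ell)}:=Z_\tau^{(\ell)}$.
\item Draw a Poisson process of rate $\lambda$ on $(0,\tau)$. List its points in decreasing order,
and append the time $0$.
\item For each time $t$ in the list, compute
\begin{align}\label{eq:ls}
 f_t\in\mathop{\arg\min}_{f\in\F_k^d}\ \sum_{\ell=1}^N\big|f(Z_t^{(\ell)})-y^{(\ell)}\big|^2,
\end{align}
and replace each label $y^{(\ell)}$ by the fitted value $f_t(Z_t^{(\ell)})$.
\item Return the generator $\widehat g:=\clip\circ f_0$.
\end{enumerate}
To produce a new sample, one draws a fresh uniform vector $U$ and outputs
$\mathrm{sign}(\widehat g(U))$.

\section{A non-asymptotic learning theory under spectral independence}

\subsection{Assumptions and setup}

Each of our upper bounds uses one of the following two assumptions. The learner is told the
parameters of the assumption and nothing else about $\mu$.

\begin{assumption}\label{ass:pin}
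The distribution $\mu$ has full support, and there are $\beta\ge1$ and $b\in(0,1/2]$ such that, for
every pinning $\sigma$, every free site $i$ and every $a\in\{\pm1\}$,
\begin{align}
 \Sigma(\sigma)\preceq\beta I\qquad\text{and}\qquad\mu^\sigma(X_i=a)\ge b .
\end{align}
\end{assumption}

\begin{assumption}\label{ass:field}
There is $\beta\ge1$ such that, for every external field $h\in\R^d$, the distribution proportional
to $e^{\langle h,x\rangle}\mu(x)$ has covariance at most $\beta I$.
\end{assumption}

In the terminology of \citet{ALO20}, $\eta$-spectral independence under all pinnings means that
$\Sigma(\sigma)\preceq(1+\eta)\,\mathrm{diag}\,\Sigma(\sigma)$. This gives the first half of
Assumption~\ref{ass:pin} with $\beta=1+\eta$. Assumption~\ref{ass:field} is the form of the condition
that arises in stochastic localization \citep{CE22}. It allows hard constraints and arbitrarily small
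marginals.

\paragraph{Examples.}
Both assumptions pass to the marginal on any subset of the sites, with the same parameters. Each
example below may therefore have any number of hidden coordinates.
\begin{itemize}
\item Antiferromagnetic two-spin systems with fixed soft interactions on graphs of degree at most
$\Delta$ satisfy Assumption~\ref{ass:pin} in the interior of the up-to-$\Delta$ uniqueness region
\citep{CLV20}. An external field can move such a system out of that region.
\item Suppose that a random set $S$ has a generating polynomial $\E\prod_{i\in S}w_i$ that is
log-concave on the positive orthant. Differentiating its logarithm twice in the variables $\log w_i$
gives $\mathsf{Cov}(\ind_S)\preceq\mathrm{diag}(\E\ind_S)\preceq I$ under every field. Hence
$X=2\cdot\ind_S-1$ satisfies Assumption~\ref{ass:field} with $\beta=4$. This covers all strongly
Rayleigh measures, including determinantal point processes with symmetric kernels \citep{BBL09}, and
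the uniform distribution on the bases of any matroid \citep{AOV18}.
\item Ising models $\mu(x)\propto\exp(\frac12x^\top Jx+\langle h,x\rangle)$ with
$0\preceq J\preceq(1-1/\beta)I$ satisfy Assumption~\ref{ass:field} \citep{EKZ22}. The matrix $J$ may
be dense.
\end{itemize}

\subsection{Main results}

In the statements below, $\widehat\mu$ is the law of the learned sampler, and expectations are over
the data and the randomness of the learner.

\begin{theorem}\label{thm:pin}
Suppose that Assumption~\ref{ass:pin} holds, and let $\varepsilon\in(0,1/2]$. With suitable
parameters, the learner of Section~\ref{sec:alg} achieves
$\E\,\W(\widehat\mu,\mu)\le\varepsilon$. Its sample size, its expected number of operations, and the
cost of each new draw are at most
\begin{align}
 d^{\,(1/\varepsilon)^{C\beta/b^3}} .
\end{align}
\end{theorem}

\begin{theorem}\label{thm:field}
Suppose that Assumption~\ref{ass:field} holds, and let $\varepsilon\in(0,1/2]$. There is a learner
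that achieves $\E\,\W(\widehat\mu,\mu)\le\varepsilon$, and for which the same three costs are at most
\begin{align}
 d^{\,(1/\varepsilon)^{C\beta}} .
\end{align}
\end{theorem}

In particular, a single algorithm learns every strongly Rayleigh measure, and the basis distribution
of every matroid, in time $d^{\mathrm{poly}(1/\varepsilon)}$. It needs no kernel, representation or
independence oracle. The next result shows that the exponent has to grow as $\varepsilon$ decreases,
even when computation is free.

\begin{theorem}\label{thm:lower}
Let $\varepsilon\le c$ and $d\ge1/\varepsilon$. Consider a learner that uses $N$ samples and achieves
$\E\,\W(\widehat\mu,\mu)\le\varepsilon$ for every $\mu$ in a class.
\begin{enumerate}
\item[(i)] If the class is given by Assumption~\ref{ass:field} with $\beta=2$, then
$N\ge d^{\,c\,\varepsilon^{-1/5}}$.
\item[(ii)] If the class is given by Assumption~\ref{ass:pin} with $\beta=2$ and $b=1/4$, then
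$N\ge d^{\,c\log(1/\varepsilon)}$.
\end{enumerate}
\end{theorem}

For each fixed $\beta\ge2$, the sample and time complexities under Assumption~\ref{ass:field} are
therefore both $d^{(1/\varepsilon)^{\Theta(1)}}$ in this range of parameters.

We close this section with an outline of the upper bounds. Replacing $X$ by its conditional mean in
the velocity of $Z_t$ yields a deterministic flow $\phi_t$ with $\phi_t(U)\overset{\mathsf d}=Z_t$.
Consider the curve
\begin{align}\label{eq:F}
 F(t):=\phi_{\tau-t}(Z_t),\qquad 0\le t\le\tau .
\end{align}
It joins the initial label $F(\tau)=Z_\tau$ to the ideal generator $F(0)=\phi_\tau(U)$, and its
velocity is orthogonal to every function of $Z_t$. Spectral independence enters twice. It bounds the
speed of this curve, and it places $F(t)$ close to the regression space. Projections at Poisson times
then track the curve. Section~\ref{sec:proof} carries out this argument. The supporting lemmas and
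Theorem~\ref{thm:lower} are proved in Appendix~\ref{sec:aux}.

\section{Proof of Theorems~\ref{thm:pin} and~\ref{thm:field}}\label{sec:proof}

\subsection{Preliminary properties}

Until the last step of the proof, we suppose that Assumption~\ref{ass:pin} holds. Fix $\tau\ge1$ and
set
\begin{align}
 \Lambda:=\beta/b^3,\qquad L:=e^{\Lambda\tau}.
\end{align}
We shall use the inequalities $\Lambda\ge8$, $\Lambda\ge4\beta/b$ and $\tau\beta\le L$, as well as
$1\pm m_i(\sigma)\ge2b$ for every free site $i$.

\paragraph{Properties of the flow.}
For $z\in[-1,1]^d$, let $\phi_t(z)$ be the solution at time $t$, started from $z$, of
\begin{align}\label{eq:flow}
 \dot z_i=\begin{cases}z_i+m_i(\sigma(z))&\text{if }|z_i|<1,\\ 0&\text{if }|z_i|=1.\end{cases}
\end{align}
The solution follows a linear equation until a free coordinate reaches $\pm1$, and then continues
with the enlarged pinning. There are at most $d$ switches, and $\phi_{s+t}=\phi_s\circ\phi_t$.
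Averaging a velocity in this way is the principle of flow matching \citep{LCBNL23,LGL23}. Here the
resulting vector field is discontinuous, so we verify its properties directly.

\begin{lemma}\label{lem:flow}
\begin{enumerate}
\item[(a)] For every $t\ge0$, we have $\phi_t(U)\overset{\mathsf d}=Z_t$.
\item[(b)] The map $(t,z)\mapsto\phi_t(z)$ is Lipschitz on $[0,\tau]\times[-1,1]^d$, with a constant
that may depend on $d$.
\item[(c)] Fix a pinning $\sigma$ and $t\in(0,\tau]$. Almost surely, the map
$(s,u)\mapsto\phi_s(\sigma\vee u)$ is smooth near $(t,U)$. For every free site $j$,
\begin{align}
 \E|\partial_j\phi_t(\sigma\vee U)|^2\le L,\qquad
 \E|\partial_j\phi_t(\sigma\vee U)|^4\le L^{2\Lambda/b}.
\end{align}
\end{enumerate}
\end{lemma}

\paragraph{Low-degree approximation.}
Reveal the coordinates of $X\sim\mu$ in an independent, uniformly random order, and let $\sigma_n$ be
the pinning formed by the first $n$ of them.

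\begin{lemma}\label{lem:jackson}
Let $1\le k<n\le d-\beta/b$, and let $f$ be a real function on pinnings of size $n$. There is a
linear combination $q$ of the functions $\sigma\mapsto\ind\{\rho\subseteq\sigma\}$ with $|\rho|\le k$
such that
\begin{align}
 \E\big(f(\sigma_n)-q(\sigma_n)\big)^2\le\frac{4n}{k}\Big(\frac d{d-n}\Big)^{2\beta/b}\,
 \E\,\mathsf{Var}\big(f(\sigma_n)\mid\sigma_{n-1}\big).
\end{align}
\end{lemma}

The proof uses the local-to-global method for high-dimensional expanders \citep{KO20,AL20,GK23},
arranged as a discrete version of the Rayleigh quotient monotonicity of \citet{KP21}. The decay under
noise of functions orthogonal to low degrees is also the mechanism used by \citet{CGMV26}. Together,
Lemmas~\ref{lem:flow} and~\ref{lem:jackson} yield the following bound.

\begin{lemma}\label{lem:approx}
If $k\ge L$, then for all $s,t\in[0,\tau]$,
\begin{align}
 \min_{f\in\F_k^d}\E\big|\phi_s(Z_t)-f(Z_t)\big|^2\le\frac{21L^2d}{k}.
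\end{align}
\end{lemma}

\paragraph{Projections at Poisson times.}
The last lemma is a form of the Zeno effect. Poisson timing has been used for a related purpose in
quantum eigenpath traversal \citep{CR24}. The version below requires no continuity of the subspaces
and no second derivative of the curve.

\begin{lemma}\label{lem:zeno}
Let $G$ be a Lipschitz curve on $[0,\tau]$ in a finite-dimensional Hilbert space. Let $\Pi_t$ be a
measurable family of orthogonal projections, and write $\Pi_t^\perp=I-\Pi_t$. Start from $G(\tau)$,
apply $\Pi_t$ at the points of a rate-$\lambda$ Poisson process on $(0,\tau)$ in decreasing order,
and call the result $y$. Then
\begin{align}
 \E\|y-G(0)\|^2\le3\int_0^\tau\Big(\frac{\|G'(t)\|^2}\lambda+\lambda\|\Pi_t^\perp G(t)\|^2
 +\tau\|\Pi_tG'(t)\|^2\Big)\dd t .
\end{align}
\end{lemma}

\subsection{Main analysis}

Both theorems follow from a guarantee for the generator $\widehat g$.

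\begin{proposition}\label{prop:main}
Let $\delta\in(0,1)$, let $C_0$ be a sufficiently large universal constant, and choose
\begin{align}\label{eq:param}
 \lambda=\frac{C_0L^2}\delta,\qquad k=\Big\lceil\frac{C_0^2L^5}{\delta^2}\Big\rceil,\qquad
 N=\Big\lceil D\Big(\frac{C_0L^{2+\Lambda/b}}{\delta}\Big)^2\Big\rceil .
\end{align}
Then $\E|\widehat g(U)-\phi_\tau(U)|^2\le\delta d$, where $U$ is independent of $\widehat g$. The
sample size, the expected number of operations and the cost of evaluating $\widehat g$ are
$d^{O(k)}$.
\end{proposition}

For the costs, note that $\log L^{2+\Lambda/b}=O((\Lambda\tau)^3)=O(k)$, so that $N=d^{O(k)}$. The
learner solves $\lambda\tau+1=O(k)$ least-squares problems on average, each of size polynomial in
$N$. It remains to bound the error.

We first differentiate the curve \eqref{eq:F}. It is Lipschitz in $t$ by Lemma~\ref{lem:flow}(b). Fix
$t\in(0,\tau)$. Almost surely, $\sigma(Z_s)$ is constant for $s$ near $t$. Given this pinning, the
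free coordinates of $Z_t$ are independent and uniform, so Lemma~\ref{lem:flow}(c) applies at $Z_t$.
Let $J_t$ be the matrix whose $j$-th column is $\partial_j\phi_{\tau-t}(Z_t)$ if $j$ is free, and
zero otherwise. The semigroup property gives
$\partial_s\phi_s(Z_t)|_{s=\tau-t}=J_t\big(Z_t+m(\sigma(Z_t))\big)$. Since the free coordinates of
$Z_t$ move with velocity $Z_t+X$, we obtain
\begin{align}
 F'(t)=J_t\big(X-m(\sigma(Z_t))\big).
\end{align}
By \eqref{eq:posterior} and Assumption~\ref{ass:pin}, it follows that
\begin{align}\label{eq:orth}
 \E[F'(t)\mid Z_t]=0,\qquad v_t:=\E\big[|F'(t)|^2\mid Z_t\big]\le\beta\|J_t\|_{\mathrm F}^2 .
\end{align}
Lemma~\ref{lem:flow}(c) then gives
\begin{align}\label{eq:v}
 \E v_t\le\beta Ld,\qquad(\E v_t^2)^{1/2}\le\beta L^{\Lambda/b}d .
\end{align}

Next, equip $(\R^d)^N$ with the norm $\|y\|^2=\frac1N\sum_\ell|y^{(\ell)}|^2$. Let
$G(t):=(F^{(\ell)}(t))_{\ell\le N}$ collect the curves \eqref{eq:F} of the training pairs. Let
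$\Pi_t$ be the orthogonal projection onto $\{(f(Z_t^{(\ell)}))_{\ell\le N}:f\in\F_k^d\}$. The initial
label vector is $G(\tau)$, and step \eqref{eq:ls} applies $\Pi_t$ to it. The final regression, at time
$0$, satisfies
\[
 \|\Pi_0y-G(0)\|^2\le\|y-G(0)\|^2+\|\Pi_0^\perp G(0)\|^2 .
\]
Clipping does not increase this error, because $G(0)$ has entries in $[-1,1]$. Applying
Lemma~\ref{lem:zeno} conditionally on the training pairs, we arrive at
\begin{align}\label{eq:decomp}
 \E|\widehat g(U)-\phi_\tau(U)|^2\le3(T_1+T_2+T_3)+T_4,
\end{align}
where
\begin{align*}
 T_1&:=\frac1\lambda\int_0^\tau\E\|G'(t)\|^2\dd t, &
 T_2&:=\lambda\int_0^\tau\E\|\Pi_t^\perp G(t)\|^2\dd t+\E\|\Pi_0^\perp G(0)\|^2,\\
 T_3&:=\tau\int_0^\tau\E\|\Pi_tG'(t)\|^2\dd t, &
 T_4&:=\E\sup_{f\in\F_k^d}(P-P_N)|\clip\circ f-\phi_\tau|^2 .
\end{align*}
Here $P$ is the uniform law on the cube, and $P_N$ is the empirical law of the vectors $U^{(\ell)}$.

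\paragraph{Control quantities $T_1$ and $T_2$.}
By \eqref{eq:v}, we have $T_1\le\tau\beta Ld/\lambda\le\delta d/C_0$. The empirical projection
approximates $G(t)$ at least as well as the fixed function provided by Lemma~\ref{lem:approx}. Hence
\[
 T_2\le(\lambda\tau+1)\frac{21L^2d}k\le\frac{42\lambda L^3d}k\le\frac{42\,\delta d}{C_0}.
\]

\paragraph{Control quantity $T_3$.}
The projection $\Pi_t$ acts on each of the $d$ output coordinates through the same $N\times N$
projection matrix $Q$. This matrix has rank at most $D$ and depends only on
$(Z_t^{(\ell)})_{\ell\le N}$. Given these points, the vectors $(F^{(\ell)})'(t)$ are independent, and
they are centered by \eqref{eq:orth}. The off-diagonal terms therefore vanish, and
\[
 \E\|\Pi_tG'(t)\|^2=\frac1N\,\E\sum_\ell Q_{\ell\ell}\,v_t^{(\ell)}
 \le\sqrt{\frac DN}\,(\E v_t^2)^{1/2}.
\]
The inequality uses Cauchy--Schwarz and $\sum_\ell Q_{\ell\ell}^2\le D$. With \eqref{eq:v} and
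$\tau^2\beta\le L^2$, this gives
\[
 T_3\le L^{2+\Lambda/b}d\sqrt{D/N}\le\delta d/C_0 .
\]

\paragraph{Control quantity $T_4$.}
We use a standard bound for VC-subgraph classes \citep[Sections 2.6 and 2.14]{VW96}. If $\F$ is a
linear space of measurable functions of dimension at most $D$, and $h$ is a fixed function with values
in $[-1,1]$, then
\[
 \E\sup_{f\in\F}\big|(P-P_N)(\clip\circ f-h)^2\big|\le C\sqrt{D/N}.
\]
Summing over the coordinates gives $T_4\le C\delta d/C_0$. Substituting the four bounds into
\eqref{eq:decomp} proves Proposition~\ref{prop:main}.

\paragraph{Completing the proof of Theorem~\ref{thm:pin}.}
Take $\tau=\log(2/\varepsilon)$ and $\delta=\varepsilon/2$, so that
$k=(1/\varepsilon)^{O(\beta/b^3)}$. Given a fresh $U$, draw $X$ from $\mu^{\sigma(\phi_\tau(U))}$. By
Lemma~\ref{lem:flow}(a) and \eqref{eq:posterior}, $X$ has law $\mu$. If
$\mathrm{sign}(\widehat g_i(U))\ne X_i$, then either site $i$ is free in $\phi_\tau(U)$, or
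$|\widehat g_i(U)-\phi_{\tau,i}(U)|\ge1$. Consequently,
$\E\,\W(\widehat\mu,\mu)\le e^{-\tau}+\delta=\varepsilon$.

\paragraph{Completing the proof of Theorem~\ref{thm:field}.}
Now let $\mu$ satisfy Assumption~\ref{ass:field}. Replace each bit $X_i$ by a block of $r$ copies,
and flip each copy independently with probability $1/4$. Call the resulting law on $\{\pm1\}^{rd}$
the \emph{lift} of $\mu$. Samples from the lift can be made from samples of $\mu$.

Pinning some of the copies tilts the law of $X$ by an external field. Given $X$, the free copies
remain independent, with means $X_i/2$ and variances $3/4$. By the law of total covariance, the lift
satisfies Assumption~\ref{ass:pin} with parameters
\begin{align}\label{eq:lift}
 \beta'=1+r\beta/4,\qquad b'=1/4 .
\end{align}
Take $r=\lceil80\log(2/\varepsilon)\rceil$, and apply Proposition~\ref{prop:main} to the lift with
$\tau=1$ and $\delta=\varepsilon/90$. Then $L=e^{64\beta'}$ and $k$ are both
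$(1/\varepsilon)^{O(\beta)}$, so the cost $(rd)^{O(k)}$ is as claimed. The sampler outputs the sign of
the average of $\widehat g(U)$ over each block.

By Lemma~\ref{lem:flow}(a), we can couple $X\sim\mu$ with $U$ so that $\phi_1(U)$ is the
interpolation at time $1$ of a lift of $X$. Given $X$, the entries of $\phi_1(U)$ in block $i$ are
then independent, lie in $[-1,1]$, and have mean $\frac12(1-e^{-1})X_i$. Let $\bar Z_i$ be their
average. Since $\frac12(1-e^{-1})>0.31$, Hoeffding's inequality gives
\[
 \mathbb P(X_i\bar Z_i<0.15)\le e^{-r(0.16)^2/2}\le e^{-r/80}\le\varepsilon/2 .
\]
If $X_i\bar Z_i\ge0.15$ and the $i$-th output is wrong, then block $i$ contributes at least
$(0.15)^2r\ge r/45$ to $|\widehat g(U)-\phi_1(U)|^2$. The expected number of such blocks is at most
$45\delta d$. Therefore $\E\,\W(\widehat\mu,\mu)\le\varepsilon/2+45\delta=\varepsilon$.

\section{Discussion}

We have shown that covariance bounds of the kind used to prove rapid mixing also give polynomial-time
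learning in earthmover distance, with no model for the distribution. The learner never estimates the
flow or runs it. The flow only certifies that a chain of regressions loses little, and the fitted
functions need no regularity of their own.

Three questions remain open. First, we do not cover distributions that have hard constraints and are
spectrally independent only under pinnings, such as the hardcore model near its uniqueness threshold.
For these the flow maps can be discontinuous, because two incompatible assignments may compete to be
revealed first. Second, our exponents grow exponentially with $\beta$, and the powers of
$1/\varepsilon$ in Theorems~\ref{thm:field} and~\ref{thm:lower} do not match. Under
Assumption~\ref{ass:pin} the gap is wider, between a logarithm and a polynomial. Third, the hard
instances behind Theorem~\ref{thm:lower} are spin glasses, so structured subclasses such as strongly
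Rayleigh measures might admit a running time whose exponent does not depend on $\varepsilon$.

\appendix

\section{Proof of auxiliary results}\label{sec:aux}

\subsection{Proof of Lemma~\ref{lem:flow}}

\paragraph{Part (a).}
Start the flow from $\sigma\vee U$, and write $m=m(\sigma)$. Until the first switch, the free
coordinates follow the independent paths $z_i(t)=e^t(U_i+m_i)-m_i$. Such a path has reached
$a\in\{\pm1\}$ by time $t$ if and only if $a(U_i+m_i)\ge e^{-t}(1+am_i)$. This event has probability
$(1-e^{-t})(1+am_i)/2$. Given that the path has reached neither endpoint, $z_i(t)$ is uniform on
$(-1,1)$.

It follows that, given the time, site and sign of the first switch, the remaining free coordinates
are again independent and uniform. Induction over the switches shows that the pinning is a Markov
jump process, in which
\begin{align}\label{eq:rates}
 \sigma\to\sigma\cup\{(i,a)\}\quad\text{at rate}\quad
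 \frac{1+am_i(\sigma)}2=\mu^\sigma(X_i=a).
\end{align}
Moreover, given the history of this process up to time $t$, the free coordinates are independent and
uniform. Started from the empty pinning, the process \eqref{eq:rates} reveals the coordinates of a
sample of $\mu$ at independent exponential times of rate one. This matches the law of $Z_t$.

\paragraph{Part (b).}
Each coordinate has speed at most $2$, which gives the Lipschitz property in $t$. For the dependence
on $z$, consider two trajectories and let $\Delta(t)$ be their distance in the maximum norm. Since
the cube is convex, we may assume that $\Delta(0)\le be^{-\tau}(1+4/b)^{-d}$.

Let $t_i$ be the first time at which site $i$ is pinned in at least one trajectory, say to the value
$a$. If $\Delta(t_i)\le b$, then the other trajectory has $az_i\ge1-b$ at that time. While free, this
coordinate moves toward $a$ with speed $az_i+am_i\ge(1-b)-(1-2b)=b$. The two pinnings can thus differ
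at site $i$ only during $[t_i,t_i+\Delta(t_i)/b]$. We have $\Delta'\le\Delta$ when the pinnings
agree, and $\Delta'\le4$ in any case. Hence
\[
 e^{-t}\Delta(t)\le\Delta(0)+\frac4b\sum_{i:\,t_i<t}e^{-t_i}\Delta(t_i).
\]
Induction in increasing order of $t_i$ gives $\Delta(t)\le e^t(1+4/b)^d\Delta(0)\le b$ for
$t\le\tau$. This also verifies the condition $\Delta(t_i)\le b$ at each stage.

\paragraph{Part (c).}
By \eqref{eq:rates}, the switching times are almost surely distinct and different from $t$. Each of
them is given by an explicit smooth function of the position at the preceding switch. The sequence of
switches before time $t$ is therefore locally constant, and the flow is smooth near $(t,U)$.

Let $\xi(s):=\partial_j\phi_s(\sigma\vee U)$, so that $|\xi(0)|=1$. Between switches, $\dot\xi=\xi$.
Consider a switch that pins site $i$ to $a$, and let $m$ and $\Sigma$ be the conditional mean and
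covariance just before it. Conditioning on $X_i=a$ multiplies the density by $(1+aX_i)/(1+am_i)$, so
the mean changes by $a\Sigma e_i/(1+am_i)$. Coordinate $i$ arrives with velocity $a+m_i$, so the
derivative of the switching time is $-a\xi_i/(1+am_i)$. The jump of $\xi$ is this derivative
multiplied by the old velocity minus the new velocity. Thus
\begin{align}
 \xi_i\mapsto0,\qquad \xi_l\mapsto\xi_l+\frac{\Sigma_{li}\,\xi_i}{(1+am_i)^2}\quad(l\ne i).
\end{align}
In particular, $\xi$ is a bounded function of the history of the jump process \eqref{eq:rates}.

Since $|\Sigma e_i|^2\le\beta\Sigma_{ii}\le\beta$, the switch increases $|\xi|^2$ by at most
\[
 w_{ia}:=\frac{2|\xi_i|\,|(\Sigma\xi)_i|}{(1+am_i)^2}+\frac{\beta\xi_i^2}{(1+am_i)^4}.
\]
Using $1+am_i\ge2b$ and $\sum_i|\xi_i||(\Sigma\xi)_i|\le\beta|\xi|^2$, we find
\[
 \sum_{i\text{ free}}\ \sum_{a=\pm1}\frac{1+am_i}2\,w_{ia}
 \le\Big(\frac\beta b+\frac\beta{8b^3}\Big)|\xi|^2\le(\Lambda-2)|\xi|^2 .
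\]
Each rate is at least $b$, so this also shows that $w_{ia}\le(\Lambda/b)|\xi|^2$. Dynkin's formula
now yields
\[
 \frac{\mathrm d}{\mathrm ds}\E|\xi|^2\le\Lambda\,\E|\xi|^2,\qquad
 \frac{\mathrm d}{\mathrm ds}\E|\xi|^4\le\Big(2\Lambda+\frac{\Lambda^2}b\Big)\E|\xi|^4
 \le\frac{2\Lambda^2}b\,\E|\xi|^4 .
\]
Integrating up to time $t\le\tau$ proves both bounds.

\subsection{Proof of Lemma~\ref{lem:jackson}}

The pinnings $(\sigma_l)$ form a Markov chain, so
$f_l(\sigma_l):=\E[f(\sigma_n)\mid\sigma_l]$ is a martingale for $0\le l\le n$. Define
\[
 V_l(f):=\E f_l(\sigma_l)^2,\qquad \Delta_l(f):=V_l(f)-V_{l-1}(f),\qquad
 R_l(f):=\frac{l\,\Delta_l(f)}{V_l(f)},
\]
where the last quantity is used only when $V_l(f)>0$. Set $\gamma_l:=\beta/(2b(d-l))$, which is at
most $1/2$ for $l\le n$. We claim that, for every $f$,
\begin{align}\label{eq:mono}
 R_{l+1}(f)\ge(1-\gamma_l)R_l(f),\qquad1\le l<n .
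\end{align}

\paragraph{Proof of relation \eqref{eq:mono}.}
Let $\bar f$ be the average of $f_l$ over the $l+1$ sub-pinnings of $\sigma_{l+1}$ of size $l$. Given
$\sigma_{l+1}$, the pinning $\sigma_l$ is uniform among these. Hence
\begin{align}\label{eq:cs}
 V_l=\E\big[f_{l+1}(\sigma_{l+1})\bar f\,\big]\le\big(V_{l+1}\,\E\bar f^2\big)^{1/2}.
\end{align}
Let $\omega$ and $\omega'$ be the pairs revealed at steps $l$ and $l+1$. By exchangeability,
\[
 \E\bar f^2=\frac{V_l}{l+1}+\frac l{l+1}\,
 \E\big[f_l(\sigma_{l-1}\cup\{\omega\})\,f_l(\sigma_{l-1}\cup\{\omega'\})\big].
\]
Condition on $\sigma_{l-1}=\rho$, which leaves $M=d-l+1$ free sites. For each free site $i$, write
\[
 f_l(\rho\cup\{(i,a)\})-f_{l-1}(\rho)=u_i+w_i(a-m_i(\rho)).
\]
The martingale property gives $\sum_iu_i=0$. Each of the two factors above has conditional variance
$\frac1M\sum_i(u_i^2+w_i^2\Sigma_{ii}(\rho))$, whose expectation is $\Delta_l$. Since
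$\Sigma_{ii}(\rho)\ge2b$, their conditional covariance is
\[
 \frac1{M(M-1)}\sum_{i\ne j}\big(u_iu_j+w_iw_j\Sigma_{ij}(\rho)\big)
 \le\frac{\beta\sum_iw_i^2}{M(M-1)}\le\frac{\gamma_l}M\sum_iw_i^2\,\Sigma_{ii}(\rho).
\]
The expected product is therefore at most $V_{l-1}+\gamma_l\Delta_l$. It follows that
\[
 \E\bar f^2\le V_l\Big(1-\frac{(1-\gamma_l)R_l}{l+1}\Big).
\]
With \eqref{eq:cs}, this gives $V_l/V_{l+1}\le1-(1-\gamma_l)R_l/(l+1)$, which is \eqref{eq:mono}.

\paragraph{Putting the levels together.}
Since $1-\gamma\ge e^{-2\gamma}$ on $[0,1/2]$, we have
\[
 \kappa:=\prod_{l=1}^{n-1}(1-\gamma_l)\ge\Big(\frac{d-n}d\Big)^{\beta/b}.
\]
Relation \eqref{eq:mono} and the inequality $V_l\le V_n$ imply that
$l\Delta_l(f)\le n\Delta_n(f)/\kappa$ for all $l\le n$.

Let $q$ be the orthogonal projection of $f$ onto the span in the statement, and suppose that the
residual $g:=f-q$ is nonzero. For a pinning $\rho$ of size $l\le k$,
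\[
 \E[g(\sigma_n)\ind\{\sigma_l=\rho\}]=\binom nl^{-1}\E[g(\sigma_n)\ind\{\rho\subseteq\sigma_n\}]=0 .
\]
The first level $l_0$ with $V_{l_0}(g)>0$ thus satisfies $R_{l_0}(g)=l_0>k$. Applying
\eqref{eq:mono} to $g$ gives $l\Delta_l(g)\ge\kappa kV_l(g)$ for all $l\ge l_0$. By the orthogonality
of martingale increments,
\begin{align*}
 V_n(g)=\E[g(\sigma_n)f(\sigma_n)]&\le\sum_{l=l_0}^n\sqrt{\Delta_l(g)\Delta_l(f)}\\
 &\le\sqrt{\frac{n\Delta_n(f)}{\kappa^2k}}\sum_{l=l_0}^n\frac{\Delta_l(g)}{\sqrt{V_l(g)}}
 \le2\sqrt{\frac{n\Delta_n(f)\,V_n(g)}{\kappa^2k}} .
\end{align*}
The last step uses $\Delta_l/\sqrt{V_l}\le2(\sqrt{V_l}-\sqrt{V_{l-1}})$. Since
$\Delta_n(f)=\E\,\mathsf{Var}(f(\sigma_n)\mid\sigma_{n-1})$, the lemma follows.

\subsection{Proof of Lemma~\ref{lem:approx}}

The vector $Z_t$ has the law of $\sigma_n\vee U$, where $n\sim\mathsf{Bin}(d,1-e^{-t})$, the chain
$(\sigma_l)$ and $U$ are independent. The features \eqref{eq:features} contain the indicator of $n$,
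so we may treat each value of $n$ separately. Define
\[
 \Gamma(\sigma):=\phi_s(\sigma\vee\cdot\,)\in L^2(P;\R^d).
\]
We shall use the second-moment bound of Lemma~\ref{lem:flow}(c), which is trivial for $s=0$.

\paragraph{Truncation in the free coordinates.}
The functions $\prod_i\cos(\pi\alpha_i(u_i+1)/2)$ form the Neumann eigenbasis of the cube, with
eigenvalues $\frac{\pi^2}4\sum_i\alpha_i^2\ge\sum_i\alpha_i$. By Lemma~\ref{lem:flow}, the function
$\Gamma(\sigma)$ is Lipschitz and has Dirichlet energy at most $Ld$. Discarding the terms with
$\sum_i\alpha_i>k$ therefore causes a squared error of at most $Ld/k$.

\paragraph{Truncation in the pinning.}
If $n\le k$, every function of $\sigma_n$ is a combination of the indicators
$\ind\{\rho\subseteq\sigma_n\}$ with $|\rho|\le k$, and there is no further error. Suppose now that
$n>k$, so that also $d>k$.

First consider the case $d-n\ge e^{-\tau}d/2$. Then $d-n\ge e^{-\tau}L/2\ge\Lambda/2\ge\beta/b$, and
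$(d/(d-n))^{2\beta/b}\le e^{4\tau\beta/b}\le L$. Because $\phi_s$ is Lipschitz on the closed cube,
pinning a free site $i$ has the same effect as moving $u_i$ to an endpoint. Integrating along this
segment gives
\[
 \big\|\Gamma(\sigma\cup\{(i,a)\})-\Gamma(\sigma)\big\|_{L^2}^2
 \le4\,\E|\partial_i\phi_s(\sigma\vee U)|^2\le4L .
\]
Apply Lemma~\ref{lem:jackson} to each retained coefficient of $\Gamma$ in the normalized cosine
basis. The expected conditional variances sum to at most
$\E\|\Gamma(\sigma_n)-\Gamma(\sigma_{n-1})\|_{L^2}^2\le4L$. The additional squared error is thus at
most $16L^2d/k$, and it is orthogonal to the error of the first truncation.

The remaining case $d-n<e^{-\tau}d/2$ has probability at most $4e^\tau/d\le4L/k$, by Chebyshev's
inequality. There we use the zero function, whose squared error is at most $d$.

\paragraph{In summary.}
The total error is at most $(L+16L^2+4L)d/k\le21L^2d/k$. The approximant may still depend on $U_i$ at
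pinned sites. Taking its conditional expectation given $\sigma_n\vee U$ does not increase the error.
This operation deletes exactly the terms with $\alpha_i\ne0$ at some pinned site, and so it produces
an element of $\F_k^d$.

\subsection{Proof of Lemma~\ref{lem:zeno}}

Reverse time, so that the process $y_t$ starts at $G(0)$ and runs forward. Let $r_t:=y_t-G(t)$, which
is bounded. Between Poisson points, $\|r_t\|^2$ has derivative $-2\langle r_t,G'(t)\rangle$. At a
Poisson point, $r$ is replaced by $\Pi_tr-\Pi_t^\perp G(t)$, so its squared norm changes by
$\|\Pi_t^\perp G(t)\|^2-\|\Pi_t^\perp r\|^2$. The compensation formula gives, for almost every $t$,
\[
 \frac{\mathrm d}{\mathrm dt}\E\|r_t\|^2
 =\E\Big[-2\langle r_t,G'(t)\rangle-\lambda\|\Pi_t^\perp r_t\|^2\Big]
 +\lambda\|\Pi_t^\perp G(t)\|^2 .
\]
Splitting $r_t=\Pi_t^\perp r_t+\Pi_tr_t$, we have
\[
 -2\langle r_t,G'(t)\rangle\le\lambda\|\Pi_t^\perp r_t\|^2+\frac{\|G'(t)\|^2}\lambda
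 +\frac{\|r_t\|^2}\tau+\tau\|\Pi_tG'(t)\|^2 .
\]
The terms involving $\Pi_t^\perp r_t$ cancel. Since $r_0=0$, Gr\"onwall's inequality on $[0,\tau]$
proves the claim with the factor $e\le3$.

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the following theorem of \citet{AJKPV24}. There are universal constants $c_0,C_1>0$ such that,
if $H$ is multilinear and $\eta:=\max_{x\in\{\pm1\}^d}\|\nabla^2H(x)\|_{\mathrm{op}}\le c_0$, then the
Glauber dynamics for $\mu\propto e^H$ has spectral gap at least $1/((1+C_1\eta)d)$. Testing on linear
functions gives $\mathsf{Cov}(\mu)\preceq(1+C_1\eta)I$. An external field does not change
$\nabla^2H$, so Assumption~\ref{ass:field} holds with $\beta=2$ once $\eta$ is a small enough
constant.

\paragraph{The hard instances.}
Let $p\ge16$ be even, and set $M:=\binom dp$ and $A:=c_1\sqrt d/p^2$. We assume that $d\ge p^4$ and
$A\ge20$, which will be checked when $p$ is chosen. For $g\sim\mathcal N(0,I_M)$, define
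\[
 H_g(x):=\frac A{\sqrt M}\sum_{|S|=p}g_Sx^S,\qquad x^S:=\prod_{i\in S}x_i,\qquad
 \mu_g\propto e^{H_g}.
\]
Let $\E_S$ denote the average over sets of size $p$. For $x\in\{\pm1\}^d$ and a unit vector $u$, the
Gaussian variable $u^\top\nabla^2H_g(x)u$ has variance
\[
 A^2\,\E_S\Big(\sum_{i\ne j\in S}u_iu_jx_ix_j\Big)^2
 \le A^2p^2\,\E_S\sum_{i\ne j\in S}u_i^2u_j^2\le\frac{A^2p^4}{d^2}=\frac{c_1^2}d .
\]
Likewise, $H_g(x)-H_g(x')$ has variance at most $4A^2p\,d_H(x,x')/d$. Take a union bound over $x$,
$x'$ and a $1/4$-net of the unit sphere. With probability at least $0.9$, all $x$ and $x'$ satisfy
\begin{align}\label{eq:good}
 \|\nabla^2H_g(x)\|_{\mathrm{op}}\le C_2c_1,\qquad |H_g(x)-H_g(x')|\le C_2A\sqrt{p\,d_H(x,x')} .
\end{align}
We fix $c_1$ so small that, on this event, $\mu_{sg}$ satisfies Assumption~\ref{ass:field} with
$\beta=2$ for all $s\in[0,1]$.

\paragraph{Moments of order $p$.}
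Let $\nu$ be centered and satisfy Assumption~\ref{ass:field} with $\beta=2$. Then
$\E_\nu e^{\langle h,X\rangle}\le e^{|h|^2}$ for all $h$. For independent $X,X'\sim\nu$, it follows
that
\[
 d^{-p/2}\sum_{|S|=p}(\E_\nu X^S)^2\le\E\prod_i\Big(1+\frac{X_iX_i'}{\sqrt d}\Big)
 \le\E e^{\langle X,X'\rangle/\sqrt d}\le e .
\]
Since $M\ge(d/p)^p\ge d^{3p/4}$, we obtain
\begin{align}\label{eq:level}
 K(\nu):=\E_S(\E_\nu X^S)^2\le e\,d^{-p/4}\le0.1 .
\end{align}
As $p$ is even, each $\mu_{sg}$ is centered, and \eqref{eq:level} applies to it on the event
\eqref{eq:good}.

\paragraph{Typical energy.}
Let $\Psi(g):=\log\big(2^{-d}\sum_xe^{H_g(x)}\big)$. We always have $K\le1$. Gaussian integration by
parts therefore gives
\[
 \frac{\mathrm d}{\mathrm ds}\E\Psi(sg)=sA^2\,\E[1-K(\mu_{sg})]\ge0.81\,sA^2,
\]
so that $\E\Psi(g)\ge0.4A^2$. Since $|\nabla\Psi|\le A$, the Gaussian Poincar\'e inequality gives
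$\mathsf{Var}\,\Psi(g)\le A^2$. Convexity of $s\mapsto\Psi(sg)$ gives $\E_{\mu_g}H_g\ge\Psi(g)$. Let
$\mathcal G$ be the set of $g$ that satisfy \eqref{eq:good} and $\E_{\mu_g}H_g\ge0.2A^2$. By
Chebyshev's inequality and $A\ge20$, this set has probability at least $0.8$.

\paragraph{Counting.}
For part (i), put $\nu_g:=\mu_g$ and $\theta:=1$. For part (ii), let $\nu_g$ be the lift of $\mu_g$
with $r=1$, and put $\theta:=1/2$. For $g\in\mathcal G$, the law $\nu_g$ belongs to the class in
question, where part (ii) uses \eqref{eq:lift}. In both cases,
$\E_{\nu_{g'}}H_g=\theta^p\,\E_{\mu_{g'}}H_g$ for all $g$ and $g'$.

Let $p$ be the largest even integer with $\varepsilon\le c_2\theta^{2p}p^{-5}$, for a small constant
$c_2$. Then $p\ge16$ when $\varepsilon$ is small enough. Also $d\ge1/\varepsilon\ge p^5/c_2$, which
ensures that $d\ge p^4$ and $A\ge20$. Suppose that $g,g'\in\mathcal G$ and
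$\W(\nu_g,\nu_{g'})\le4\varepsilon$. By \eqref{eq:good} and Jensen's inequality,
\[
 \E_{\mu_{g'}}H_g\ge0.2A^2-2C_2A\theta^{-p}\sqrt{p\varepsilon d}\ge0.1A^2 .
\]
For fixed $g'$, the left side is a centered Gaussian variable in $g$, with variance
$A^2K(\mu_{g'})$. By \eqref{eq:level} and $A\ge20$, it is at least $0.1A^2$ with probability at most
$\exp(-d^{p/4}/2)$. The triangle inequality now shows that, for any fixed distribution $\nu$, the set
$\{g\in\mathcal G:\W(\nu,\nu_g)\le2\varepsilon\}$ has Gaussian measure at most $\exp(-d^{p/4}/2)$.

For each $g\in\mathcal G$, Markov's inequality shows that the learner is within $2\varepsilon$ of
$\nu_g$ with probability at least $1/2$. Once its internal randomness is fixed, it has at most
$2^{dN}$ possible outputs. Hence $0.4\le2^{dN}\exp(-d^{p/4}/2)$, which gives $N\ge d^{p/8}$. Finally,
$p=\Omega(\varepsilon^{-1/5})$ in part (i) and $p=\Omega(\log(1/\varepsilon))$ in part (ii).

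\end{document}
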